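\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}

\title{Exact Pricing over All Speeds in Nearly the Worst-Case Time of One:\\
Joint Routing and Speed Optimization with Integer Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-price algorithms for joint routing and speed optimization must find a cheapest
path, together with a continuous speed on each arc, subject to time windows. We study this
pricing problem when all arcs share one speed range and one strictly convex differentiable
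fuel function. Consider an acyclic pricing network with $m$ arcs, integer times up to $T$,
integer distances, and routes of length at most $L$. At a single fixed speed, dynamic
programming takes $O(mTL)$ operations. We give a labeling algorithm that optimizes exactly over
all speeds with $O(mTL\log^3(mTL))$ arithmetic operations and function evaluations. Under the
Strong Exponential Time Hypothesis, the exponent of $TL$ cannot be lowered for either problem
while keeping the dependence on $m$ polynomial. For equal service times and a fixed speed
range, a second algorithm is nearly linear in $L$ and allows real-valued times. Its exponent of
$L$ is optimal in the same sense.
\end{abstract}

\section{Introduction}
A ship or a truck saves fuel by slowing down, and the time windows of its customers limit how
much it can slow down. The best speeds therefore depend on the route, and the best route depends
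on the speeds. \citet{fhss} formalized this interaction as the joint routing and speed
optimization problem (JRSP) and solved it by branch-cut-and-price. Their aim was to narrow the
computational gap between the JRSP and classical vehicle routing. In their method, speeds enter
only through the pricing problem, which generates routes of negative reduced cost. This leads
to the following question.

\begin{framed}
How much harder does exact pricing become when the speed on every arc is a continuous decision
instead of a given number?
\end{framed}

There is reason to expect a large increase. Suppose that times are integers up to $T$, that
distances are integers, and that routes have length at most $L$. At a fixed speed, an arrival
time is determined by an integer time and an integer distance, so dynamic programming needs
$O(TL)$ states per node. When speeds are free, there are also about $TL$ candidate speeds, and
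the right one depends on a part of the route that has not yet been built. Trying them all gives
$O(T^2L^2)$ states. Even the possible arrival times form a grid of $\Theta(TL^2)$ fractions.

We show that $O(TL\log L)$ labels per node suffice. Two observations lead to this bound. First,
if two partial routes reach a node at almost the same time but at clearly different speeds, then
one comparison identifies a route that can be discarded. This determines the optimal speed
approximately, without knowledge of the rest of the route. Second, integrality turns the
approximate speed into exact information, which is enough to choose a single label among those
that remain.

Our contributions are the following. All of them concern acyclic pricing networks with $m$ arcs,
positive integer distances, a common speed range, and a common strictly convex differentiable
fuel function.
\begin{itemize}
\item For integer times, we solve the pricing problem exactly in $O(mTL\log^3(mTL))$ operations.
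This is the bound for one fixed speed, up to logarithmic factors. It applies to q-routes,
ng-routes and elementary routes, each on its own pricing network, and it allows a driver wage.
\item For real times and a fixed speed range, we solve it in $O(mW^3L\log^2(mWL))$ operations.
Here $W$ counts window endpoints shifted by sums of service times. When service times are equal,
$W$ is polynomial in the number of customers and the number of stops per route.
\item Under the Strong Exponential Time Hypothesis (SETH), the exponents of $TL$ and of $L$ in
these bounds are optimal among algorithms polynomial in $m$. The first lower bound also holds at
one prescribed speed. In this sense, continuous speeds do not change the worst-case exponent of
pricing.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:problem} defines the problem and
states the theorems. Sections~\ref{sec:label} and~\ref{sec:dom} develop the algorithm for
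integer times, and Section~\ref{sec:real} adapts it to real times. Section~\ref{sec:lower}
proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Literature Review}\label{sec:lit}

\subsection{Pricing with fixed travel times}
Labeling algorithms for shortest paths with time windows underlie column generation for vehicle
routing \citep{ds,dds}. If all travel times are integers, $O(mT)$ operations suffice on an
acyclic network. Integer distances traveled at an arbitrary fixed speed need not give integer
travel times, which is why our benchmark is $O(mTL)$. Labels that carry a cost function of time
appear in \citet{igsd}, and \citet{sup} organize labels in buckets by resource consumption. We
use both devices. \citet{abhs} prove SETH lower bounds for Subset Sum and for bicriteria paths.
Our lower bounds follow from their Subset Sum theorem by a short reduction.

\subsection{Speeds on a fixed route}
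\citet{fln} optimize the speeds on a given route by discretizing arrival times. An exact
recursive method is given by \citet{nfl} and analyzed by \citet{hnfl}. \citet{hzn} treat fuel
functions that vary by arc. For a common fuel function, the optimal speed changes only where a
time window is tight. Proposition~\ref{prop:structure} is a version of this known fact.

\subsection{Choosing the route and the speeds together}
\citet{bl} introduce the pollution-routing problem and discretize its speeds. The exact pricing
algorithms of \citet{ddv} and \citet{lai} use one speed for a whole route. \citet{deng} give a
fully polynomial approximation scheme for path and speed planning under one deadline.

The closest work is \citet{fhss}. From it we take the notion of an active customer, and labels
that record the last active customer, the distance and service time since then, and an interval
of feasible speeds. Their dominance rule discards a label when, for each of its speeds, a rival
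can arrive no later and at a lower cost. They give no bound on the number of labels that
survive, and we know of no published worst-case analysis of this pricing problem. The new
ingredients here are the rules of Section~\ref{sec:dom} and the bounds that they yield.

\section{Problem Description and Formulation}\label{sec:problem}

\subsection{The pricing problem}
We are given an acyclic directed network with $m$ arcs, a source $o$, a sink $o'$, and no
isolated nodes. Node $j$ has a time window $[a_j,b_j]\subseteq[0,T]$, and $a_o=b_o=0$. Arc $e$
has an integer distance $d_e\ge1$, a delay $\tau_e\ge0$, and a fixed cost $c_e$ of either sign.
The delay represents the service time at the tail of the arc. The fixed cost collects the dual
values.

Speeds lie in $[v_{\min},v_{\max}]$, where $v_{\min}>0$. The fuel cost per unit distance is a
strictly convex differentiable function $f$ of the speed. Waiting is allowed, so speeds below
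the minimizer of $f$ are useless. We therefore assume that $f$ is nondecreasing on the speed
range.

We work with the \emph{pace} $\sigma=1/v$, which ranges over
$\Pi=[\smin,\smax]=[1/v_{\max},1/v_{\min}]$. Let $g(\sigma)=f(1/\sigma)$. Since
$g'(\sigma)=-v^2f'(v)$, the function $g$ is strictly decreasing and $g'$ is strictly increasing.

A \emph{solution} consists of an $o$--$o'$ path $P$, a pace $\sigma_e\in\Pi$ for each of its
arcs, and a service start time $t_j\in[a_j,b_j]$ for each of its nodes, such that
$t_j\ge t_i+\tau_e+d_e\sigma_e$ for every $e=(i,j)\in P$. Given a wage $\omega\ge0$, the pricing
problem is
\begin{equation}\label{eq:P}
\OPT=\min\ \sum_{e\in P}\bigl(c_e+d_e\,g(\sigma_e)\bigr)+\omega\,t_{o'}.
\end{equation}
The input includes an integer $L\ge2$ that bounds the total distance of every solution, for
example $\max\{2,\lceil v_{\max}T\rceil\}$. Arcs longer than $L$ are deleted. The input also
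includes the pace $\sigma_\omega$ that minimizes $g(\sigma)+\omega\sigma$ over $\Pi$. When
$\omega=0$, this pace is $\smax$.

An \emph{operation} is an arithmetic operation or a comparison of real numbers, an evaluation of
$f$ or $f'$, or a standard operation on integers of logarithmic length.

\begin{remark}\label{rem:routes}
Problem~\eqref{eq:P} covers the usual route sets. Take $n$ customers with positive integer
demands and a vehicle of capacity $Q$. For q-routes, a node records a customer and a load, and
$m=O(n^2Q)$. For 2-cycle-free q-routes it also records the previous customer, and $m=O(n^3Q)$.
For ng-routes with neighborhoods of size $k$ \citep{bmr}, $m=O(2^kn^2Q)$. For elementary routes,
$m=O(2^nn^2)$. Duals of arc-based cuts and branching constraints go into $c_e$. So does a
load-dependent cost that is independent of speed, if nodes record the load on board.
\end{remark}

\subsection{The structure of optimal solutions}
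\begin{definition}
A solution is \emph{prompt} if $t_j=\max\{a_j,\,t_i+\tau_e+d_e\sigma_e\}$ on each of its arcs
$e=(i,j)$. A node is \emph{active} if $t_j\in\{a_j,b_j\}$. Cutting the path at its active nodes
divides it into \emph{segments}. A segment is \emph{regular} if it ends at an active node and the
vehicle does not wait there.
\end{definition}

If a solution exists, then an optimal one exists by compactness. Serving every node as early as
possible makes it prompt and does not raise its cost. A prompt solution waits only at active
nodes.

\begin{proposition}\label{prop:structure}
In a prompt optimal solution, the pace is constant on each segment. A segment that is not regular
has pace $\smax$ or $\sigma_\omega$.
\end{proposition}
\begin{proof}
Suppose that the two arcs at an inner node of a segment have paces $\sigma_1<\sigma_2$, in either
order. Move a small amount $\eta>0$ of travel time from the slower arc to the faster one. The
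node stays in its window, no other time changes, and the cost changes by
$\eta(g'(\sigma_1)-g'(\sigma_2))+o(\eta)<0$. This contradicts optimality.

If the vehicle waits at the end of a segment, then the last arc has pace $\smax$, since otherwise
slowing down would save fuel. The only other non-regular segment is one that ends at a
non-active sink. The pace of its last arc is a local minimizer of the strictly convex function
$g(\sigma)+\omega\sigma$ on $\Pi$, so it equals $\sigma_\omega$.
\end{proof}

Thus a regular segment that runs from time $s$ to time $s'$, with total delay $\Gamma$ and total
distance $E\le L$, has pace
\begin{equation}\label{eq:pace}
\sigma^*=(s'-s-\Gamma)/E.
\end{equation}

\begin{remark}\label{rem:margin}
If windows and delays are integers, then $\sigma^*$ and all service start times on the segment
are integer multiples of $1/E$. Each inner node of a regular segment is therefore served at
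least $1/L$ away from both ends of its window.
\end{remark}

\subsection{Main results}
\begin{theorem}\label{thm:main}
If $T$, the window endpoints and the delays are integers, then problem~\eqref{eq:P} can be solved
exactly in $O(mTL\log^3(mTL))$ operations.
\end{theorem}

A finite set $\cW\subseteq[0,T]$ is an \emph{offset set} if it contains $0$ and $T$ and has the
following property. For every directed path, possibly without arcs, from a node $i$ to a node $j$
with total delay $\Gamma$, the set contains those of the numbers $a_i+\Gamma$, $b_i+\Gamma$,
$a_j-\Gamma$, $b_j-\Gamma$ that lie in $[0,T]$. For example, if $n$ customers have equal service
times and every path has at most $r$ stops, there is an offset set of size $O(nr)$.

\begin{theorem}\label{thm:real}
Fix the speed range, and let windows and delays be real numbers. Given an offset set of size $W$,
problem~\eqref{eq:P} can be solved exactly in $O(mW^3L\log^2(mWL))$ operations.
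\end{theorem}

\begin{theorem}\label{thm:lower}
Fix rational speeds $0<v_{\min}<v_{\max}$ and a rational function $f$ with rational coefficients
that satisfies our assumptions. Consider instances with integer times, rational costs and
$\omega=0$. Under SETH, for every $\varepsilon>0$ there is $\gamma>0$ such that:
\begin{enumerate}
\item no algorithm solves~\eqref{eq:P} in time $O((TL)^{1-\varepsilon}2^{\gamma m})$, even when
$T=\Theta(L)$;
\item the same holds when all arcs must be traveled at one rational speed given in the input;
\item no algorithm solves~\eqref{eq:P} in time $O(L^{1-\varepsilon}2^{\gamma m})$, even when all
delays are zero and $W=2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} concerns ordinary running time. On its instances, our algorithms use
rational numbers of polynomial length. Counting bit operations therefore changes their bounds
only by a factor polynomial in the input size.

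\section{The Labeling Algorithm}\label{sec:label}
In this section and the next, times are integers. We first subdivide each arc into pieces of
lengths $1,2,4,\ldots$, shortening the last piece so that the total is $d_e$. The first piece
carries $\tau_e$ and $c_e$. The others have no delay and no fixed cost, and the new nodes have
window $[0,T]$. The optimal value is unchanged, because replacing the paces along an arc by their
distance-weighted mean preserves the travel time and does not raise the fuel cost. The network
now has $O(m\log L)$ arcs, and on any path each arc is at most twice as long as its predecessor.

Let $h=1/(24L)$. We divide $[0,T]$ into $24TL$ closed intervals of length $h$, called
\emph{cells}.

\subsection{Label definition}
An \emph{anchor} is a pair $(i,s)$ with $s\in\{a_i,b_i\}$. The algorithm offers to this anchor
prompt partial solutions that end at $i$ with $t_i=s$, and the anchor stores the cheapest offer.
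The cost of a partial solution does not include the wage. The anchor $(o,0)$ stores the empty
solution.

A \emph{label} $\ell$ at node $j$ consists of the solution stored at an anchor $(i,s)$, followed
by a path from $i$ to $j$. This path is to be traveled at a constant pace without waiting. The
label has these attributes:
\begin{itemize}
\item $x$, the sum of $s$ and the delays on the path;
\item $D$, the distance of the path;
\item $C$, the cost stored at the anchor plus the fixed costs on the path;
\item $S$, a closed interval of allowed paces.
\end{itemize}
At pace $\sigma$, the arrival time and the cost of the label are
\[
t_\ell(\sigma)=x+D\sigma,\qquad c_\ell(\sigma)=C+D\,g(\sigma).
\]

There are two kinds of labels. A \emph{fixed} label has $S=\{\smax\}$ or $S=\{\sigma_\omega\}$,
and it reaches every node of its path within the window. For a \emph{free} label, $S$ is the set
of all paces in $\Pi$ at which every node $k$ after the anchor is reached within
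$[a_k+1/L,\,b_k-1/L]$. A free label with $D>0$ also carries a cell $I$. Its \emph{range} is the
nonempty interval
\[
[\sigma_\ell^-,\sigma_\ell^+]=\{\sigma\in S: t_\ell(\sigma)\in I\}.
\]
The cell does not restrict $S$ itself. When $D=0$, the range is $S=\Pi$.

\subsection{Label initialization and extension}
Nodes are processed in topological order. At node $j$, each label kept at the tail of an arc $e$
entering $j$ is extended by setting
\[
x'=x+\tau_e,\qquad D'=D+d_e,\qquad C'=C+c_e.
\]
The extension is dropped if $D'>L$. Otherwise we proceed as follows.
\begin{itemize}
\item A fixed label that arrives by time $a_j$ is offered to $(j,a_j)$. Among the fixed labels
that arrive within $[a_j,b_j]$, we keep a cheapest one for each pace and each pair $(x',D')$.
\item For a free label and each $s\in\{a_j,b_j\}$, we test whether $(s-x')/D'\in S$. If so, the
extension at this pace is offered to $(j,s)$.
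\item For a free label, we also compute the new interval $S'$. For each cell that contains
$x'+D'\sigma$ for some $\sigma\in S'$ in the old range, we create a free label with that cell.
These labels are the \emph{candidates} at $j$.
\end{itemize}
The rules of Section~\ref{sec:dom} decide which candidates are kept. Finally, each anchor $(j,s)$
that stores a solution starts one free label and two fixed labels, with $x=s$ and $D=0$.

\subsection{Label termination}
At the sink, we add the wage to each solution stored at an anchor and to each fixed label, and
return the cheapest result. Anything returned is a feasible solution. Optimality depends on
keeping suitable candidates.

\begin{definition}
A free label $\ell$ at $j$ is \emph{promising} if its range contains a pace $\sigma^*$ with the
following property. Traveled at pace $\sigma^*$, the label is the initial part of a prompt
optimal solution, in which $j$ is an inner node of a regular segment that starts at the anchor of
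$\ell$. A rule for keeping candidates is \emph{safe} if it keeps a promising candidate at every
node that has one.
\end{definition}

For a promising label we fix such a solution. Let $t^*$ be its time at $j$, and let $R\ge1$ be
the distance from $j$ to the end of the segment. Let $y$ be the time at the end of the segment
minus the delays between $j$ and that end. Then
\begin{equation}\label{eq:lines}
t^*=x+D\sigma^*=y-R\sigma^*,\qquad E=D+R\le L.
\end{equation}

\begin{proposition}\label{prop:correct}
With a safe rule, the algorithm returns an optimal solution whenever a solution exists.
\end{proposition}
\begin{proof}
Call an anchor \emph{good} if it stores the initial part of a prompt optimal solution. The anchor
$(o,0)$ is good. Any anchor that is offered such an initial part is also good, because its stored
solution ends at the same time and costs no more. A good anchor at the sink yields an optimal
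solution. It suffices to show that any other good anchor leads to a good anchor at a later node,
or directly to an optimal solution. Consider the next segment of its optimal solution.

Suppose that the segment is not regular. Its pace is $\smax$ or $\sigma_\omega$. By induction
along the segment, each inner node keeps a fixed label with this pace, the same $(x,D)$, and no
greater cost. The last extension gives a good anchor or an optimal fixed label at the sink.

Suppose that the segment is regular. If it has one arc, the free label started at the anchor
makes the required offer. Otherwise this label creates a promising candidate at the next node,
because Remark~\ref{rem:margin} gives $\sigma^*\in S'$. The safe rule keeps some promising label
there. In the same way, that label either makes the required offer at the next node of its own
optimal solution or creates a promising candidate there. The network is acyclic, so this process
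ends at a good anchor.
\end{proof}

\section{Dominance Rules}\label{sec:dom}
We now give a safe rule that keeps $O(\log L)$ candidates per cell. It first estimates $\sigma^*$
and then uses integrality.

\subsection{Comparing labels with different paces}
Fix a node $j$, a cell $I$ of length at most $h$, and a number $\Delta\ge1$. Put
$\delta=h/\Delta$. This subsection uses neither integer times nor the value of $h$, so that we
can apply it again in Section~\ref{sec:real}. A node \emph{has slack} in a schedule if it is
served at least $h$ away from both ends of its window. Let $\cF$ be a set of candidates at $j$
with cell $I$, and consider the following conditions.
\begin{description}
\item[(H1)] Every label in $\cF$ has $D\ge\Delta$. At every pace in its range, all nodes at a
positive distance less than $\Delta$ before $j$ have slack.
\item[(H2)] A label $\ell^*\in\cF$ is promising and has $R\ge\Delta$. In its optimal solution,
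all nodes at a positive distance less than $\Delta$ after $j$ have slack.
\end{description}

Under (H1), each range has length at most $h/D\le\delta$. Suppose that $A,B\in\cF$ satisfy
$\sigma_A^--\sigma_B^->3\delta$. Then $\bar\sigma=(\sigma_A^-+\sigma_B^+)/2$ satisfies
\begin{equation}\label{eq:sep}
\sigma_B^++\delta<\bar\sigma<\sigma_A^--\delta.
\end{equation}
Put $\lambda=g'(\bar\sigma)$ and $\kappa_\ell(\sigma)=c_\ell(\sigma)-\lambda t_\ell(\sigma)$. The
\emph{scores} of $A$ and $B$ in this comparison are $\kappa_A(\sigma_A^-)$ and
$\kappa_B(\sigma_B^+)$. The function $g(\sigma)-\lambda\sigma$ decreases up to $\bar\sigma$ and
increases afterwards. Each score is therefore the minimum of $\kappa_\ell$ over the range of the
label.

\begin{proposition}\label{prop:exchange}
Assume (H1) and (H2). If $\ell^*$ is one of $A$ and $B$, then its score is strictly smaller than
the score of the other label.
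\end{proposition}
\begin{proof}
Let $\ell$ be the other label, let $\sigma$ be the pace that defines its score, and let
$t=t_\ell(\sigma)$. Let $U=\OPT-c_{\ell^*}(\sigma^*)$ be the cost of the optimal solution after
$j$, including the wage. We join $\ell$ to this continuation and show that
\begin{equation}\label{eq:splice}
\OPT<c_\ell(\sigma)+U+\lambda(t^*-t).
\end{equation}

If $t=t^*$, the two parts form a prompt solution whose pace changes at the non-active node $j$.
By Proposition~\ref{prop:structure} it is not optimal, which gives~\eqref{eq:splice}.

Otherwise let $\eta=|t-t^*|$, so that $0<\eta\le h$. Consider the last $\Delta$ units of distance
of $\ell$ and the first $\Delta$ units of the continuation. By~\eqref{eq:sep}, one of these two
stretches has pace above $\bar\sigma+\delta$, and the other has pace below $\bar\sigma-\delta$.
\begin{itemize}
\item If $t>t^*$, lower the pace of the slower stretch by $\eta/\Delta\le\delta$. The cost
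changes by $-\eta g'(\xi)$ for some $\xi>\bar\sigma$. This is less than
$-\eta\lambda=\lambda(t^*-t)$.
\item If $t<t^*$, raise the pace of the faster stretch by $\eta/\Delta\le\delta$. The cost
changes by $\eta g'(\xi)$ for some $\xi<\bar\sigma$. This is less than
$\eta\lambda=\lambda(t^*-t)$.
\end{itemize}
In both cases we keep the time at the far end of the modified stretch. The two parts then meet at
$j$ at time $t$ or $t^*$, and both times lie in the window of $j$. The only other nodes whose
times change are inside the modified stretch. They move by at most $h$ and have slack. The new
pace lies between the old one and $\bar\sigma$, so it belongs to $\Pi$. If an arc now has two
paces, we replace them by their distance-weighted mean. The result is a feasible solution with an
unchanged time at the sink, which proves~\eqref{eq:splice}.

Inequality~\eqref{eq:splice} says that $\kappa_{\ell^*}(\sigma^*)<\kappa_\ell(\sigma)$. The left
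side is at least the score of $\ell^*$, and the right side is the score of $\ell$.
\end{proof}

This gives an \emph{elimination procedure}. Sort $\cF$ by $\sigma^-$. While the largest and the
smallest value differ by more than $3\delta$, compare those two labels and delete one with the
larger score. After sorting, this takes $O(|\cF|)$ operations. The values $\sigma^-$ of the
survivors differ by at most $3\delta$. Under (H1) and (H2), the label $\ell^*$ survives.

\subsection{From an approximate pace to exact equations}
We return to $h=1/(24L)$. For each cell $I=[\alpha,\alpha+h]$ and each power of two
$\Delta\in[1,L]$, let $\cF$ be the set of all candidates with cell $I$ and $D\ge\Delta$. If it is
nonempty, run the elimination procedure on a separate copy of it. Let $\hat\sigma$ be the
smallest $\sigma^-$ of a survivor, rounded down to a multiple of $\delta$. Define
\[
\Lambda=\{(k,w)\in\mathbb{Z}^2:\ |k|\le2\Delta,\ |w+k\hat\sigma-\alpha|\le11h\}.
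\]

\begin{proposition}\label{prop:lattice}
Let $\ell^*$ be a promising candidate with cell $I$, and suppose that
$\Delta\le\min\{D,R\}<2\Delta$. Then $\ell^*$ survives, and
\[
\Lambda=\{(k,w)\in\mathbb{Z}^2:\ |k|\le2\Delta,\ w+k\sigma^*=t^*\}.
\]
In particular, $\Lambda$ contains $(D,x)$ or $(-R,y)$.
\end{proposition}
\begin{proof}
Condition (H1) holds by the definition of $S$, and (H2) holds by Remark~\ref{rem:margin}. Hence
$\ell^*$ survives. Adding the rounding error, the spread of the survivors and the length of one
range gives $0\le\sigma^*-\hat\sigma\le5\delta$. For $|k|\le2\Delta$ it follows that
\[
\bigl|(w+k\sigma^*-t^*)-(w+k\hat\sigma-\alpha)\bigr|\le2\Delta\cdot5\delta+h=11h.
\]
Every pair with $|k|\le2\Delta$ and $w+k\sigma^*=t^*$ therefore lies in $\Lambda$. Conversely, a
pair in $\Lambda$ satisfies $|w+k\sigma^*-t^*|\le22h<1/L\le1/E$. By Remark~\ref{rem:margin}, the
number $w+k\sigma^*-t^*$ is an integer multiple of $1/E$, so it is zero. The last claim follows
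from~\eqref{eq:lines}.
\end{proof}

Since $22h<1$, each $k$ occurs in at most one pair of $\Lambda$. By minimizing and maximizing $k$
over $\Lambda$, we learn that $\Lambda$ is empty, find its only element, or find two elements.
These are integer programs with two variables, four constraints, and encoding length
$O(\log(TL))$. An integer program with a fixed number of variables and constraints can be solved
with a number of arithmetic operations linear in its encoding length \citep{eis}. This step thus
takes $O(\log(TL))$ operations.

\subsection{Selecting one label}
For each pair $(I,\Delta)$ we keep at most one survivor.
\begin{description}
\item[Case 1: $|\Lambda|\ge2$.] Solve the equations $w+k\sigma=t$ of two elements for
$(\sigma,t)$. Among the survivors whose range contains $\sigma$ and that have
$t_\ell(\sigma)=t$, keep one with the least $c_\ell(\sigma)$.
\item[Case 2: $\Lambda=\{(k,w)\}$ with $k>0$.] Among the survivors with
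$(D_\ell,x_\ell)=(k,w)$, keep one with the least $C_\ell$.
\item[Case 3: $\Lambda=\{(k,w)\}$ with $k<0$.] Put $\sigma_\ell=(w-x_\ell)/(D_\ell-k)$. Among the
survivors whose range contains $\sigma_\ell$, keep one with the least
$C_\ell+(D_\ell-k)g(\sigma_\ell)$.
\end{description}
If no case applies or no survivor qualifies, nothing is kept for this pair.

\begin{proposition}\label{prop:safe}
This rule is safe.
\end{proposition}
\begin{proof}
Let $\ell^*$ be a promising candidate, and choose $(I,\Delta)$ as in
Proposition~\ref{prop:lattice}. By that proposition, one of the three cases applies. We show that
$\ell^*$ qualifies and that the label $\ell$ that is kept is promising.

In Case 1, the two equations have different values of $k$, and their unique solution is
$(\sigma^*,t^*)$. So $\ell^*$ qualifies. The label $\ell$ arrives at the same time and pace and
costs no more. Substituting it for $\ell^*$ gives a prompt optimal solution. The nodes of $\ell$
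after its anchor are not active, so $\ell$ is promising.

In Case 2, the element of $\Lambda$ must be $(D,x)$, so $\ell^*$ qualifies. At any pace $\sigma$
in its range, $\ell$ arrives in $I$, and hence $D|\sigma-\sigma^*|\le h$. Changing its pace from
$\sigma$ to $\sigma^*$ moves each node after its anchor by at most $h<1/L$. These nodes stay
strictly inside their windows. Substituting $\ell$ at pace $\sigma^*$ for $\ell^*$ therefore
gives a prompt optimal solution, in which $j$ is inside a regular segment that starts at the
anchor of $\ell$. Remark~\ref{rem:margin}, applied to this solution, shows that
$\sigma^*\in S_\ell$. Since $t^*\in I$, the pace $\sigma^*$ is in the range of $\ell$, and $\ell$
is promising.

In Case 3, the element of $\Lambda$ must be $(-R,y)$. By~\eqref{eq:lines},
$\sigma_{\ell^*}=\sigma^*$, so $\ell^*$ qualifies. Travel $\ell$ and the rest of the optimal
segment at pace $\sigma_\ell$, and then follow the optimal solution. The segment ends at its
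original time, because $x_\ell+(D_\ell+R)\sigma_\ell=y$. Its inner nodes from $j$ onward move by
at most
\[
R|\sigma_\ell-\sigma^*|=|t_\ell(\sigma_\ell)-t^*|\le h<1/L,
\]
so they stay strictly inside their windows. The same is true of the nodes of $\ell$ after its
anchor, since $\sigma_\ell\in S_\ell$. The solution is thus feasible and prompt. Its cost is
$C_\ell+(D_\ell+R)g(\sigma_\ell)$ plus a term that does not depend on $\ell$. By the choice of
$\ell$ it is optimal, and $\ell$ is promising.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Correctness follows from Propositions~\ref{prop:correct} and~\ref{prop:safe}. It remains to count
operations.

Each node keeps $O(TL)$ fixed labels and $O(TL\log L)$ free labels. When a free label with $D>0$
is extended along an arc $e$, the subdivision ensures that $d_e\le2D$. Its range has length at
most $h/D$, so the new arrival times lie in an interval of length at most $3h$. It therefore
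creates at most five candidates. A node has at most two free labels with $D=0$, and each creates
$O(TL)$ candidates per arc. Over the $O(m\log L)$ arcs there are $O(mTL\log^2L)$ candidates.

Each candidate is placed in its cell and sorted once, and it is then examined for $O(\log L)$
values of $\Delta$. This costs $O(\log(mTL))$ operations per candidate. There are also
$O(mTL\log^2L)$ triples $(j,I,\Delta)$, and the integer programs of each cost $O(\log(TL))$
operations. The total is $O(mTL\log^3(mTL))$. The solution itself is recovered from predecessor
pointers. \qed

\section{Real Times with Few Offsets}\label{sec:real}
We now prove Theorem~\ref{thm:real}. With real times, Remark~\ref{rem:margin} is no longer
available. Instead, a label obtains slack by arriving far from every point of the offset set
$\cW$. We do not subdivide the arcs.

\paragraph{Cells.} Let $\rho(t)$ be the distance from $t$ to $\cW$. Cut each gap between
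consecutive offsets at its midpoint, and divide each half into zones. Zone $0$ consists of the
times with $\rho(t)\le2\smax$ and has $\Delta=1$. For $1\le k\le\lceil\log_2L\rceil$, zone $k$
consists of the times with $2^k\smax\le\rho(t)\le2^{k+1}\smax$ and has $\Delta=2^{k-1}$. A zone
has length at most $2\Delta\smax$. Since the speed range is fixed, we can cut it into $O(L)$
cells of length at most
\[
h=\frac{\Delta\smin}{4L}.
\]
There are $O(WL\log L)$ cells, and they cover all times in $[0,T]$ with $\rho(t)\le L\smax$. In
every cell, $\delta=\smin/(4L)$.

\paragraph{Labels.} Anchors, offers and fixed labels are as before. A free label now has a single
pace $\sigma$, together with a guess $E$ of the length of its segment. An anchor $(i,s)$ starts
one free label for each $y\in\cW$ and $E\in\{1,\ldots,L\}$ such that $\sigma=(y-s)/E\in\Pi$. An
extension becomes a candidate if it arrives strictly inside the window and satisfies
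\[
D<E,\qquad x\in\cW,\qquad y:=x+E\sigma\in\cW.
\]
Its arrival time is within $L\smax$ of $x$, so we can assign it to one cell containing that time.
A promising label is now also required to have the correct guess $E=D+R$.

By~\eqref{eq:pace} and the definition of $\cW$, a good anchor starts a label with the pace and
the length of the next regular segment. By~\eqref{eq:lines}, the extension of this label, or of a
promising label, to an inner node of its segment passes all the tests above. The proof of
Proposition~\ref{prop:correct} therefore applies.

\paragraph{The rule.} In each cell, run the elimination procedure on all candidates, using the
value $\Delta$ of the cell. For each pair $(x,y)$, keep a cheapest survivor.

We verify (H1) and (H2) for a cell that contains a promising candidate. In zone $0$ they are
immediate, because distances are positive integers. In the other zones, the arrival time $t$ of
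a candidate satisfies $\rho(t)\ge2\Delta\smax$. Since $x\in\cW$, we have
$D\sigma=t-x\ge2\Delta\smax$, so $D\ge\Delta$. Let $i$ be a node at distance $D'<\Delta$ before
$j$, and let $\Gamma'$ be the delay from $i$ to $j$. For $s\in\{a_i,b_i\}$,
\[
|t_i-s|=|t-(s+\Gamma')-D'\sigma|\ge\rho(t)-\Delta\smax\ge\Delta\smax\ge h.
\]
Here we used that $s+\Gamma'$ either belongs to $\cW$ or lies beyond $T\in\cW$. This proves (H1).
For (H2), we have $R\sigma^*=y-t^*\ge2\Delta\smax$. A node after $j$ is treated in the same way,
using that $s-\Gamma'$ either belongs to $\cW$ or lies below $0\in\cW$. The promising candidate
thus survives.

Now take two survivors with the same $(x,y)$. If their guesses satisfied $E<E'$, their paces
would satisfy
\[
\sigma-\sigma'=\sigma'\,\frac{E'-E}{E}\ge\frac{\smin}{L}>3\delta,
\]
which is impossible after elimination. So they have the same guess and the same pace. Their
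arrival times differ by at most $h$, and $h<\smin$ because $\Delta\le D\le L$. Hence they also
have the same $D$ and the same arrival time. If one of them is promising, so is a cheapest one.
The rule is safe.

\paragraph{Running time.} Each node keeps $O(WL)$ fixed labels and starts $O(WL)$ free labels. It
keeps at most $W^2$ candidates per cell, or $O(W^3L\log L)$ in all. Each label has one extension
per outgoing arc. Sorting and searching cost $O(\log(mWL))$ operations per extension. This proves
Theorem~\ref{thm:real}. \qed

\section{Lower Bounds}\label{sec:lower}
We prove Theorem~\ref{thm:lower} using the following result of \citet{abhs}. Under SETH, for
every $\varepsilon>0$ there is $\gamma'>0$ such that Subset Sum with $n$ items and target $Z$
cannot be solved in time $O(Z^{1-\varepsilon}2^{\gamma'n})$. We may assume that
$\varepsilon\le1/3$.

Let the items be positive integers $z_1,\ldots,z_n\le Z$. Put $\beta=\lceil\sqrt Z\rceil$, and
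write $z_i=\beta\xi_i+\eta_i$ with $0\le\xi_i\le\beta$ and $0\le\eta_i<\beta$. There are at most
$n+1$ pairs of nonnegative integers $(X,Y)$ with $\beta X+Y=Z$ and $Y\le n\beta$. A subset sums
to $Z$ if and only if its sums of the $\xi_i$ and of the $\eta_i$ form one of these pairs. We
build a pricing instance for each pair.

Let $N=\max\{3n\beta,\lceil2/(\smax-\smin)\rceil\}$, and find a prime $q\in(N,2N]$ by a sieve.
The open interval $(q\smin,q\smax)$ contains two consecutive integers. Let $p$ be one of them
that is not divisible by $q$. Put $\sigma_0=p/q$ and $\lambda=g'(\sigma_0)$. Since $\sigma_0$ is
in the interior of $\Pi$, we have $\lambda<0$.

Between the source and the sink there are $n$ layers. Layer $i$ has a node that takes item $i$
and a node that skips it. Consecutive layers are completely joined, so $m=4n$. An arc entering
the node that takes item $i$ has distance $1+\xi_i$, and an arc leaving it has delay $\eta_i$.
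Arcs entering a skipping node have distance $1$. Arcs entering the sink have distance
$q-n-X\ge1$. All other delays are zero. Every node other than the source has window $[0,T]$,
where $T=p+Y$. The fixed costs are
\[
c_e=\lambda\tau_e-d_e\bigl(g(\sigma_0)-\lambda\sigma_0\bigr).
\]
Distances depend only on the head of an arc and delays only on its tail. The fixed cost of a path
is therefore a sum of node terms, as with customer duals.

A path that takes the items of a set $J$ has delay $\Gamma=\sum_{i\in J}\eta_i$ and distance
$D=q-X+\sum_{i\in J}\xi_i$. Thus $0<D<2q$, and we can take $L=2q$. Both $T$ and $L$ are
$\Theta(q)$. The cost of a solution equals
\[
\sum_{e}d_e\bigl[g(\sigma_e)-g(\sigma_0)-\lambda(\sigma_e-\sigma_0)\bigr]
+\lambda\Bigl(\Gamma+\sum_e d_e\sigma_e\Bigr).
\]
By strict convexity, each bracket is nonnegative and vanishes only at $\sigma_e=\sigma_0$. The
last term is at least $\lambda T$. So the cost is at least $\lambda T$, with equality exactly
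when every pace is $\sigma_0$ and $\Gamma+Dp/q=T$. This equation forces $q$ to divide $D$. It is
therefore equivalent to $D=q$ and $\Gamma=Y$. Conversely, a path with these two values is
feasible at pace $\sigma_0$. Hence $\OPT=\lambda T$ if and only if some subset has sums $(X,Y)$.
The same is true if $\sigma_0$ is the only pace allowed.

We have $TL=O(n^2Z)$. An algorithm excluded by part 1 or part 2 would thus solve Subset Sum in
time $O(Z^{1-\varepsilon}2^{5\gamma n})$, including the sieve. Taking $\gamma=\gamma'/5$ proves
these parts.

For part 3, use one instance with $\xi_i=z_i$, $\eta_i=0$ and $(X,Y)=(Z,0)$. Replace $\beta$ by
$Z$ in the definition of $N$, and take $q=N+1$. No prime is needed, since $Dp/q=T=p$ already
gives $D=q$. The set $\{0,T\}$ is an offset set and $L=O(nZ)$, so the same argument applies. \qed

\section{Conclusion}\label{sec:conc}
For integer data, a common speed range and a common strictly convex differentiable fuel function,
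exact pricing with continuous speeds meets the $O(mTL)$ bound for one fixed speed up to
logarithmic factors. Under SETH, neither problem admits a smaller exponent of $TL$ with
polynomial dependence on $m$. In particular, the $O(mT)$ bound for integer travel times is then
out of reach in general. A nearly linear dependence on $L$ is possible when service times are
equal and the speed range is fixed.

These are worst-case results, and we have not tested the rules within a branch-cut-and-price
code. Our proofs do not cover fuel functions or speed limits that vary by arc.

\end{document}
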